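# Phase Transition and Sharp Dimension-Free Rates of Sinkhorn's Algorithm for Generalized Static Schrödinger Bridge

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized static Schrödinger bridge (SSB) replaces the entropy in the classical problem by a strictly convex divergence $f$. It includes the maximum entropy models for bipartite graphs and contingency tables. Sinkhorn's algorithm is known to solve it at a dimension-independent rate when the margin is *tame*, meaning that the solution stays away from the boundary of the domain of $f$. We determine when this hypothesis holds and what the algorithm does without it. For normalized margins in an interval $[s,t]$ and weights of condition number $\kappa$, we find the exact boundary of the tame phase for every divergence. The same curve is the threshold for dimension-independent linear convergence of the potentials. Beyond it, we prove that the dual gap still decays at a dimension-independent rate, and we determine the worst-case rate up to a constant factor. After $k$ iterations it is $k^{-1/3}$ for bipartite graphs, $k^{-1}$ for contingency tables and the Jensen–Shannon and reverse KL divergences, and $k^{-2}$ for the squared Hellinger divergence.

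## 1. Introduction

Let $\mathbf W$ be a positive $m\times n$ matrix and $f$ a strictly convex function on an interval $(0,B)$. The generalized SSB with margin $(\mathbf r,\mathbf c)$ is the solution $\mathbf Z$ of

$$\min_{\mathbf X}\ \sum_{i,j} W_{ij}f(X_{ij})\quad\text{subject to}\quad \sum_j W_{ij}X_{ij}=\mathbf r(i),\quad \sum_i W_{ij}X_{ij}=\mathbf c(j). \tag{1}$$

The choice $f(x)=x\log x$ gives matrix scaling and entropic optimal transport. The choice $f(x)=x\log x+(1-x)\log(1-x)$ gives the edge probabilities of the maximum entropy bipartite graph with given degrees. The choice $f(x)=x\log x-(1+x)\log(1+x)$ gives the typical contingency table of Barvinok (2010).

Write $\phi=f'$, let $\psi$ be the convex conjugate of $f$, and put $h=\psi'=\phi^{-1}$. The Kantorovich dual of (1) maximizes

$$G(\alpha,\beta)=\langle\mathbf r,\alpha\rangle+\langle\mathbf c,\beta\rangle-\langle\mathbf W,\psi(\alpha\oplus\beta)\rangle,\qquad (\alpha\oplus\beta)_{ij}=\alpha(i)+\beta(j).$$

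The generalized Sinkhorn algorithm maximizes $G$ in $\beta$ and $\alpha$ in turn. Starting from $\alpha_0=0$, it defines $\beta_k$ and then $\alpha_k$ by

$$\sum_iW_{ij}\,h\big(\alpha_{k-1}(i)+\beta_k(j)\big)=\mathbf c(j),\qquad \sum_jW_{ij}\,h\big(\alpha_k(i)+\beta_k(j)\big)=\mathbf r(i). \tag{2}$$

Choudhary and Lyu (2025) proved that (2) converges linearly. Their rate is dimension-independent if the entries of $\mathbf Z$ lie in a fixed compact subset of $(0,B)$, in which case the margin is called tame. They gave sufficient conditions for tameness and asked for sharp ones.

Tameness can fail for graphs and contingency tables even when all row and column sums are comparable. The dual objective then loses its uniform strong concavity or its uniform smoothness, and the known rates degenerate as the dimension grows. This leaves open whether the algorithm itself slows down, and whether any dimension-independent guarantee survives. We show that the answer to both questions is yes, and we measure the slowdown up to constant factors.

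### 1.1. Contributions

- We find the exact boundary of the tame phase for every divergence and every condition number, answering the question of Choudhary and Lyu. On one side, the potentials converge linearly from the first iteration, uniformly in the dimension. On the other side, their sup-norm error does not tend to zero uniformly. See Theorem 2.3.

- For divergences with bounded domain, we prove dimension-independent convergence without tameness and give a formula for the sharp rate. For bipartite graphs, the worst-case number of iterations needed to reach marginal error $\varepsilon$ jumps from $O(\log(1/\varepsilon))$ to $\Theta(\varepsilon^{-3/2})$ across the boundary. See Theorem 2.4.

- For divergences with $f''(x)\asymp x^{-1-1/p}$ at infinity, we prove that the worst-case dual gap beyond the boundary is $\Theta(k^{-\max(1,p)})$. See Theorem 2.5.

### 1.2. Related works

#### 1.2.1. Tame margins

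Barvinok (2010) observed that an entry of the typical table can blow up under a moderate change of the margin. Dittmer, Lyu and Pak (2020) located the transition for two-valued margins at $t/s=1+\sqrt{1+1/s}$. Lyu and Mukherjee (2024) obtained sharp phase diagrams for constant weights and two classes of divergences arising from exponential families, which include graphs and contingency tables. They also proved dimension-independent linear convergence for tame margins. Choudhary and Lyu (2025) extended that convergence theorem to general $f$ and $\mathbf W$, with sufficient conditions for tameness when $f$ has bounded domain or superlinear growth. None of these works gives a dimension-independent rate for non-tame margins.

#### 1.2.2. Convergence rates of Sinkhorn's algorithm

For $f(x)=x\log x$ and positive weights, linear convergence is well understood (Franklin & Lorenz, 1989; Carlier, 2022). Slow convergence in that setting comes from small or vanishing weights. Wang (2026) proves the sharp rate $1/k$ for the marginal error, with instance-dependent constants, and He (2026) finds a phase transition in the density of large weights. In our setting the weights are well conditioned, and the transition is caused by the margin.

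Di Marino and Gerolin (2020) and Terjék and González-Sánchez (2022) study the convergence of Sinkhorn iterations for optimal transport with general regularizers. The general $O(1/k)$ bound for alternating minimization (Beck, 2015) involves a smoothness constant and a distance to the optimum. One of these is unbounded over each non-tame class, and Theorem 2.4 shows that a uniform $O(1/k)$ bound can be false.

## 2. Statements of results

**Assumption 2.1.** *The function $f$ is $C^2$ on $(0,B)$, where $0<B\le\infty$, with $f''>0$ and $\phi(0+)=-\infty$. If $B<\infty$, then $\phi(B-)=\infty$.*

This is assumed throughout. There are three cases:

- $f$ has *bounded domain* if $B<\infty$.
- $f$ is *superlinear* if $B=\phi(\infty)=\infty$.
- $f$ is *asymptotically linear* if $B=\infty$ and $\phi(\infty)<\infty$.

In the last case we subtract a linear function from $f$, which only shifts $\beta$, and assume $\phi(\infty)=0$. Then $h$ is defined on $(-\infty,0)$.

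**Definition 2.2.** For $\kappa\ge1$ and $0<s<t<B$, let $\mathcal M=\mathcal M(\kappa,s,t)$ be the class of instances of (1), of all dimensions, with the following properties.

1. $W_{ij}=\Gamma_{ij}u_iv_j$, where $u,v$ are positive probability vectors and $1\le\Gamma_{ij}\le\kappa$.
2. The normalized margins $\mathbf r(i)/\sum_jW_{ij}$ and $\mathbf c(j)/\sum_iW_{ij}$ lie in $[s,t]$.
3. Some matrix with entries in $(0,B)$ satisfies the constraints in (1).

Up to a common rescaling of $\mathbf W,\mathbf r,\mathbf c$, this is the class studied by Choudhary and Lyu (2025, Sec. 2.3). By their Lemma 2.3 and Theorem 2.4, every instance has a solution of the form $\mathbf Z=h(\theta^*)$ with $\theta^*=\alpha^*\oplus\beta^*$. Moreover, any pair $(\alpha^*,\beta^*)$ for which $h(\alpha^*\oplus\beta^*)$ satisfies the constraints attains the maximum $G^*$ of $G$.

We call $\mathcal M$ *tame* if one compact subset of $(0,B)$ contains all entries of $\mathbf Z$ for all instances in $\mathcal M$. The dual gap and the marginal error are

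$$\Delta_k=G^*-G(\alpha_k,\beta_k),\qquad e_k=\sum_i\Big|\mathbf r(i)-\sum_jW_{ij}\,h\big(\alpha_k(i)+\beta_{k+1}(j)\big)\Big|.$$

Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $f,\kappa,s,t$.

### 2.1. The phase diagram

Define the critical value $s_*=s_*(f,\kappa,t)$ as follows. If $f$ is superlinear, set $s_*=0$. If $f$ has bounded domain, let $s_*$ be the unique root in $(0,t)$ of

$$\kappa^2(t-s_*)^2=4s_*(B-t). \tag{3}$$

If $f$ is asymptotically linear, write $x\star y=h(\phi(x)+\phi(y))$ and set

$$s_*=\sup_{0<x<t<y}\ \frac{(y-t)\,(x\star x)+\kappa^2(t-x)\,(x\star y)}{(y-t)+\kappa^2(t-x)}. \tag{4}$$

The operation $\star$ is increasing in each argument, and $x\star y<\min(x,y)$. Letting $x\uparrow t$ shows that $s_*\ge t\star t$.

**Theorem 2.3** (Phase diagram)**.**

**(i)** *The class $\mathcal M(\kappa,s,t)$ is tame if and only if $s>s_*$.*

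**(ii)** *If $s>s_*$, then $\Delta_k+\|\alpha_k\oplus\beta_k-\theta^*\|_\infty\le Ce^{-ck}$ for all instances in $\mathcal M$ and all $k\ge1$.*

**(iii)** *If $s<s_*$, then $\inf_{k\ge1}\sup_{\mathcal M}\|\alpha_k\oplus\beta_k-\theta^*\|_\infty>0$.*

For bounded domain, the tame region is therefore $\kappa^2(t-s)^2<4s(B-t)$. The sufficient condition $(s/\kappa+\kappa t)^2<4Bs/\kappa$ of Choudhary and Lyu agrees with this at $\kappa=1$ and is strictly more restrictive for $\kappa>1$.

### 2.2. Sharp rates beyond tameness

Only the two non-superlinear cases have a non-tame phase. Suppose first that $B<\infty$ and $\int_0^B|f'|<\infty$. Define

$$T(z)=\int_0^B(|f'(x)|-z)_+\,dx,\qquad \Phi(L)=\int_0^1T(Lz)\,dz,$$

and let $L_k>0$ solve $L_k^2=k\,\Phi(L_k)$. The function $\Phi$ is decreasing and $L\Phi(L)$ is increasing. Hence $L_k$ is unique and $L_k/k^{1/3}$ is increasing.

**Theorem 2.4** (Sharp rate for bounded domain)**.** *Suppose $B<\infty$, $\int_0^B|f'|<\infty$, and $f''\to\infty$ at both endpoints.*

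**(i)** *For all $\kappa,s,t$, we have $\sup_{\mathcal M}\Delta_k\lesssim L_k^2/k$.*

**(ii)** *If $s<s_*$, then $\sup_{\mathcal M}\Delta_k\asymp L_k^2/k$.*

**(iii)** *If $s<s_*$ and $\int_0^B(f')^2<\infty$, then*

$$\sup_{\mathcal M}\Delta_k\asymp k^{-1/3},\qquad \sup_{\mathcal M}e_k\asymp k^{-2/3}.$$

*These two upper bounds also hold for $s\ge s_*$.*

Part (iii) covers bipartite graphs. Every smaller exponent also occurs: for $f(x)=-x^a-(1-x)^a$ with $0<a<1/2$, the rate in (ii) is $k^{-a/(2-a)}$.

**Theorem 2.5** (Sharp rate for asymptotically linear divergences)**.** *Suppose $B=\infty$ and $f''(x)\asymp x^{-1-1/p}$ on $[1,\infty)$ for some $p>0$. Put $q=\max(1,p)$.*

**(i)** *For all $\kappa,s,t$, we have $\sup_{\mathcal M}\Delta_k\lesssim k^{-q}$.*

**(ii)** *If $s<s_*$, then $\sup_{\mathcal M}\Delta_k\asymp k^{-q}$.*

The table lists the main examples. In its last three rows, the value shown for $s_*$ is correct exactly when $\kappa\le\sqrt2$ (Appendix A.5). In particular, the threshold of Dittmer, Lyu and Pak is unaffected by the weights up to $\kappa=\sqrt2$, and moves after that.

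| Divergence | Critical value $s_*$ | $\sup_{\mathcal M}\Delta_k$ for $s<s_*$ |
|---|---|---|
| KL, Jeffreys | $0$ | no such phase |
| Bipartite graphs | root of $\kappa^2(t-s)^2=4s(1-t)$ | $\Theta(k^{-1/3})$ |
| Contingency tables, Jensen–Shannon | $t^2/(1+2t)$ | $\Theta(k^{-1})$ |
| Reverse KL | $t/2$ | $\Theta(k^{-1})$ |
| Squared Hellinger | $t/4$ | $\Theta(k^{-2})$ |

The lower bounds do not depend on allowing nonuniform $u$ and $v$. Their instances have normalized margins strictly inside $(s,t)$, so by continuity $u$ and $v$ may be taken rational. Splitting rows and columns into identical copies then makes $u$ and $v$ uniform without changing $\Delta_k$ or $e_k$. For $\kappa=1$ this gives constant $\mathbf W$, as in the graph and table problems.

## 3. Analysis

This section records basic properties of (2), proves the phase diagram, and outlines the proofs of the rates. The remaining proofs are in Appendix A.

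### 3.1. Basic properties of the iterates

For $k\ge0$, put

$$\theta^k=\alpha_k\oplus\beta_{k+1},\qquad X^k=h(\theta^k),\qquad Y^k=h(\alpha_{k+1}\oplus\beta_{k+1}),\qquad \xi^k=\alpha_{k+1}-\alpha_k.$$

Thus $X^k$ satisfies the column constraints and $Y^k$ the row constraints. Also put

$$E_k=G^*-G(\alpha_k,\beta_{k+1}),\qquad D_k=E_k-E_{k+1},\qquad d_i^k=\mathbf r(i)-\sum_jW_{ij}X^k_{ij}.$$

Then $\sum_id^k_i=0$ and $e_k=\|d^k\|_1\le2\kappa t$. Since $\Delta_{k+1}\le E_k\le\Delta_k$, it suffices to estimate $E_k$. We write $\operatorname{span}z=\max z-\min z$. The *top* and *bottom* rows are those with the largest and smallest potentials.

**(P1)** Since $\mathbf Z$ satisfies the constraints, for $\theta=\alpha\oplus\beta$ we have

$$G^*-G(\alpha,\beta)=\sum_{i,j}W_{ij}\int_{\theta_{ij}}^{\theta^*_{ij}}\big(h(\theta^*_{ij})-h(z)\big)\,dz. \tag{5}$$

The gradient of $G$ at $(\alpha_k,\beta_{k+1})$ is $(d^k,0)$. By concavity, every $(y,y')$ satisfies

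$$E_k\le G^*-G(y,y')+\langle d^k,y-\alpha_k\rangle. \tag{6}$$

**(P2)** A row or column that satisfies its constraint has an entry at least $s$ and an entry at most $t$.

**(P3)** Suppose the column update sends $\alpha,\alpha'$ to $\beta,\beta'$. The mean value theorem gives $\beta-\beta'=-P(\alpha-\alpha')$, where $P$ is stochastic, $P_{ji}\propto W_{ij}h'(z_{ij})$, and $z_{ij}$ lies between $(\alpha\oplus\beta)_{ij}$ and $(\alpha'\oplus\beta')_{ij}$. The same holds for the row update. So both updates are non-expanding in the sup norm and in the span. This observation is due to Lyu and Mukherjee (2024). Since $\phi(s)\le\beta_1\le\phi(t)$, (P2) gives

$$\|\xi^k\|_\infty\le\|\alpha_1\|_\infty\le\phi(t)-\phi(s).$$

**(P4)** The error $e_k$ is nonincreasing. Indeed, each row of $Y^k-X^k$ has one sign, so $e_k=\sum W_{ij}|Y^k_{ij}-X^k_{ij}|$. This bounds the column error of $Y^k$, which in the same way bounds $e_{k+1}$.

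**(P5)** Let $f$ be asymptotically linear and put $\Lambda=|\phi(s)|$. If $h(\alpha\oplus\beta)$ satisfies the column constraints, then $\max\alpha+\min\beta\ge-\Lambda$ by (P2), while $\max\alpha+\max\beta<0$. Hence $\operatorname{span}\beta\le\Lambda$, and the same argument applies to rows. So all iterates and optimal potentials have span at most $\Lambda$, and all entries of $\theta^*$, $\theta^k$ and $\alpha_k\oplus\beta_k$ lie in $[-2\Lambda,0)$.

### 3.2. The phase diagram

**Proof of Theorem 2.3(i), sufficiency.** Let $s>s_*$. By transposing, assume $\operatorname{span}\alpha^*\ge\operatorname{span}\beta^*$. Let $y_j$ be the entries of the top row of $\mathbf Z$, and let $x=\min_jy_j$. This entry is the smallest in its row and the largest in its column, so $s\le x\le t$. Every entry of the bottom row is at most $h(\min\alpha^*+\max\beta^*)\le x$.

Suppose first that $f$ is superlinear or has bounded domain. Choose $\varepsilon\in(0,s)$ and $M\in(t,B)$ with

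$$\kappa^2(t-s)^2<4(s-\varepsilon)(M-t).$$

Assume $\operatorname{span}\alpha^*\ge\phi(M)-\phi(\varepsilon)$, and let $b=v\{j:y_j\ge M\}$. Wherever $y_j<M$, the bottom entry is at most $\varepsilon$. The margins of the top and bottom rows give

$$b(M-t)\le\kappa(1-b)(t-x),\qquad (1-b)(s-\varepsilon)\le\kappa b(x-s).$$

These force $0<b<1$. Multiplying them gives $(M-t)(s-\varepsilon)\le\kappa^2(t-s)^2/4$, a contradiction. So both spans are bounded, and (P2) gives tameness.

Now let $f$ be asymptotically linear. By (P5), it suffices to bound $\eta=-\max\theta^*$ from below. We may assume $\eta\le|\phi(t)|/2$. Since $\operatorname{span}\beta^*=-\eta-\phi(x)$, the $j$th bottom entry is at most

$$h(\phi(x)+\phi(y_j)+\eta)\le x\star y_j+\omega(\eta),$$

where $\omega$ is the modulus of continuity of $h$ on $(-\infty,\phi(t)/2]$.

If $y_l\le t$, then $x\star y_l\le t\star t\le s_*$. If $y_l<t<y_j$, then (4), applied to $(y_l,y_j)$, together with $x\le y_l$ gives

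$$\kappa^2(t-y_l)(x\star y_j-s_*)_+\le(y_j-t)(s_*-x\star y_l).$$

Multiply by $v_lv_j$ and sum. The top row satisfies $\sum v_j(y_j-t)_+\le\kappa\sum v_l(t-y_l)_+$, so we obtain

$$\kappa\sum_{y_j>t}v_j(x\star y_j-s_*)_+\le\sum_{y_l<t}v_l(s_*-x\star y_l).$$

(If no $y_l$ is below $t$, both sums are empty.) Thus the average of $x\star y_j$ with the weights of the bottom row is at most $s_*$. Hence $s\le s_*+\omega(\eta)$, which bounds $\eta$ from below. $\square$

In all constructions below we specify weights and potentials, and we *define* the margin to be that of $h(\alpha^*\oplus\beta^*)$. Feasibility is then automatic.

**Proof of Theorem 2.3(i), necessity.** Let $s\le s_*$. If $B<\infty$, put $x=(s+t)/2$. By (3) there is $b\in(0,1)$ with

$$b(B-t)\le\kappa(1-b)(t-x),\qquad (1-b)s\le\kappa b(x-s), \tag{7}$$

and both inequalities can be made strict if $s<s_*$. Take

$$u=v=(b,1-b),\qquad \Gamma=\begin{pmatrix}1&\kappa\\\kappa&1\end{pmatrix},\qquad \theta^*=\begin{pmatrix}\phi(x)+M&\phi(x)\\\phi(x)&\phi(x)-M\end{pmatrix}. \tag{8}$$

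By (7), this instance is in $\mathcal M$ for every $M>0$. So $\mathcal M$ is not tame.

If $f$ is asymptotically linear, there are $0<x\le t\le y$ and a positive probability vector $(\mu_1,\mu_2)$ such that

$$\kappa\mu_1(x-t)+\mu_2(y-t)\le0\le\mu_1(x\star x-s)+\kappa\mu_2(x\star y-s). \tag{9}$$

There are three cases.

- If $s<s_*$, choose $x,y$ at which the fraction in (4) exceeds $s$, and take $\mu_2/\mu_1$ slightly below $\kappa(t-x)/(y-t)$. Both inequalities are then strict.
- If $s=s_*=t\star t$, take $x=y=t$.
- If $s=s_*>t\star t$, the supremum in (4) is attained, because the fraction has upper limit at most $t\star t$ as $x\to0$, $x\to t$, $y\to t$ or $y\to\infty$. Take a maximizer and $\mu_2/\mu_1=\kappa(t-x)/(y-t)$.

Put $b_1=\phi(x)$ and $b_2=\phi(y)$. Index rows and columns by $0,1,2$, and let

$$\Gamma=\begin{pmatrix}1&\kappa&1\\\kappa&1&\kappa\\1&\kappa&1\end{pmatrix}. \tag{10}$$

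For $0<\eta<|b_2|$, take $\alpha^*=\beta^*=(-\eta,b_1,b_2)$ and $u=v\propto(\varepsilon,\mu_1,\mu_2)$. By (9), $x\star y\ge s$, so every entry of row $0$ and column $0$ exceeds $s$. At $\varepsilon=0$, (9) also shows that all three row averages lie in $[s,t)$. For row $2$, note that it has the same weights as row $0$ in columns $1,2$, and smaller entries. Hence the instance is in $\mathcal M$ for small $\varepsilon$. Its entry $Z_{00}=h(-2\eta)$ is arbitrarily large. $\square$

**Proof of Theorem 2.3(ii) and (iii).** Let $s>s_*$. By (i), there is $\rho>0$ such that $h'\asymp1$ within distance $\rho$ of every entry of $\theta^*$. Suppose $\operatorname{span}(\alpha-\alpha^*)\le\rho$, and let $\beta$ be the column update of $\alpha$. Each column of $\alpha\oplus\beta-\theta^*$ has a nonnegative and a nonpositive entry, so all its entries are at most $\rho$ in absolute value. Thus $P_{ji}\ge cu_i$ in (P3), and one iteration multiplies $\operatorname{span}(\alpha-\alpha^*)$ by at most $1-c$.

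If the span exceeds $\rho$, compare $\alpha$ with the point of the segment $[\alpha^*,\alpha]$ at span distance $\rho$ from $\alpha^*$. By (P3), one iteration reduces the span by at least $c\rho$. Since $\operatorname{span}\alpha^*\lesssim1$, we get $\operatorname{span}(\alpha_k-\alpha^*)\le Ce^{-ck}$. The sign argument for rows gives

$$\|\alpha_{k+1}\oplus\beta_{k+1}-\theta^*\|_\infty\le\operatorname{span}(\beta_{k+1}-\beta^*)\le Ce^{-ck},$$

and (6) gives $E_k\le e_k\operatorname{span}(\alpha_k-\alpha^*)$. This proves (ii).

For bounded domain, (iii) follows by letting $M\to\infty$ in (8), since $\|\alpha_k\|_\infty\lesssim k$ by (P3). The asymptotically linear case is proved in Appendix A.4. $\square$

### 3.3. Convergence beyond tameness

For bounded domain, the optimal potentials may be arbitrarily large. We first compress them into an interval of length $O(L)$ at a cost of $O(\Phi(L))$ in the objective. A gradient method would then have gap $O(L^2/k+\Phi(L))$, which is the rate in Theorem 2.4. Sinkhorn's algorithm, however, moves in a metric that changes at every step and degenerates on some rows. The main step is to show that, after a bounded time, it is a gradient method in one fixed seminorm up to a small relative error, and that this seminorm controls the iterates. The resulting bound $\|\alpha_k\|_\infty\lesssim L_k$ also gives the lower bound, because potentials of that size cannot fit a long staircase matrix.

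For asymptotically linear $f$, the potentials are bounded but the curvature is not. It is large only where the top rows meet the top columns, and the margin constraints force this corner to have little mass. This gives the upper bounds. For the lower bound, one large entry ties a row to a column, so that alternating updates can move the pair only slowly.

## 4. Conclusion

We have found the exact boundary of the tame phase of the generalized SSB and shown that it is a computational threshold for Sinkhorn's algorithm. Beyond it, under the regularity assumptions of Theorems 2.4 and 2.5, the dual gap still decays independently of the dimension, at a rate determined by the boundary behavior of $f$. Two questions remain. Our upper bounds hold on the critical curve $s=s_*$, but we do not know the sharp rate there. We also do not know whether Theorem 2.4(i) holds with no restriction on the normalized margins.

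## References

Barvinok, A. What does a random contingency table look like? *Combin. Probab. Comput.*, 19, 2010.

Beck, A. On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. *SIAM J. Optim.*, 25, 2015.

Carlier, G. On the linear convergence of the multimarginal Sinkhorn algorithm. *SIAM J. Optim.*, 32, 2022.

Choudhary, R. and Lyu, H. Linear convergence of Sinkhorn's algorithm for generalized static Schrödinger bridge. *ICML*, PMLR 267, 2025.

Di Marino, S. and Gerolin, A. Optimal transport losses and Sinkhorn algorithm with general convex regularization. arXiv:2007.00976, 2020.

Dittmer, S., Lyu, H., and Pak, I. Phase transition in random contingency tables with non-uniform margins. *Trans. Amer. Math. Soc.*, 373, 2020.

Franklin, J. and Lorenz, J. On the scaling of multidimensional matrices. *Linear Algebra Appl.*, 114/115, 1989.

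Ghosal, P. and Nutz, M. On the convergence rate of Sinkhorn's algorithm. *Math. Oper. Res.*, 2025.

He, K. Dimension-free Sinkhorn for optimal transport: bypassing extremal costs. arXiv:2604.03787, 2026.

Lyu, H. and Mukherjee, S. Large random matrices with given margins. arXiv:2407.14942, 2024.

Terjék, D. and González-Sánchez, D. Optimal transport with $f$-divergence regularization and generalized Sinkhorn algorithm. *AISTATS*, 2022.

Wang, G. Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973, 2026.

## A. Postponed Proofs

### A.1. Upper bound for bounded domain

In A.1 and A.2 we assume the hypotheses of Theorem 2.4. The function $g=1/f''$ extends continuously to $[0,B]$ and vanishes at the endpoints. Hence $h'=g\circ h$ is bounded, uniformly continuous, and tends to zero at $\pm\infty$. For real $z$, put

$$T_+(z)=\int_z^\infty(B-h)=\int_0^B(\phi-z)_+,\qquad T_-(z)=\int_{-\infty}^{-z}h=\int_0^B(-\phi-z)_+.$$

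These functions are positive, convex and decreasing, and $T=T_++T_-$ on $[0,\infty)$. The integral in (5) is at most $T_+(\theta_{ij})$ if $\theta_{ij}\le\theta^*_{ij}$, and at most $T_-(-\theta_{ij})$ otherwise. Since $\phi(s)\le\theta^0\le\phi(t)$, we have $E_0\lesssim1$.

The first lemma uses the covering argument from the Hardy–Littlewood maximal inequality.

**Lemma A.1** (Compression of potentials)**.** *For every $L>0$ there are $y,y'$ with $0\le y\le2L$ and $G^*-G(y,y')\le2\kappa\Phi(L)$.*

**Proof.** Put $p_i=\alpha^*(i)$, $q_j=-\beta^*(j)$ and $\nu=\sum_jv_j\delta_{q_j}$. Let $\Omega$ be the union of all bounded open intervals $I$ with $|I|<L\nu(I)$. It contains every $q_j$. Each compact subset of $\Omega$ is covered by finitely many such intervals, with no point in more than two of them. Hence $|\Omega|\le2L$.

Let $\chi(z)=|\Omega\cap(-\infty,z]|$, and set $y_i=\chi(p_i)$ and $y'_j=-\chi(q_j)$. Then $\theta_{ij}=y_i+y'_j$ lies between $0$ and $\theta^*_{ij}$. So the integral in (5) is at most $T(|\theta_{ij}|)$.

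Let $I_{ij}$ be the closed interval between $p_i$ and $q_j$. If $I_{ij}\subset\Omega$, then $\theta_{ij}=\theta^*_{ij}$ and the integral vanishes. Otherwise, each component $P$ of $\Omega\cap I_{ij}$ has an endpoint outside $\Omega$. Every open interval $I\supset\overline P$ contains that endpoint, so $|I|\ge L\nu(I)$. Thus $|P|\ge L\nu(P)$, and summing over components gives $|\theta_{ij}|\ge L\nu(I_{ij})$.

Fix $i$, and order the points $q_j$ on each side of $p_i$ by distance. As $T$ is decreasing, each side contributes at most $\int_0^1T(Lz)\,dz$ to $\sum_jv_jT(L\nu(I_{ij}))$. Now sum over $i$, using $W_{ij}\le\kappa u_iv_j$. $\square$

Let $R_i(z)=\sum_jW_{ij}h(\theta^k_{ij}+z)$, so that $d_i^k=R_i(\xi_i^k)-R_i(0)$. Let $\widehat V_i$ be the maximum of $R_i'$ between $0$ and $\xi^k_i$. Updating row $i$ increases $G$ by $\int_0^{\xi_i^k}(\mathbf r(i)-R_i)\ge(d^k_i)^2/(2\widehat V_i)$. Since $\sum_i\widehat V_i\lesssim1$,

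$$\sum_i\frac{(d^k_i)^2}{\widehat V_i}\le2D_k,\qquad e_k^2\lesssim D_k. \tag{11}$$

Below, $o(1)$ denotes a quantity that tends to zero as $k\to\infty$, uniformly over $\mathcal M$.

**Lemma A.2.** *We have $\sum W_{ij}\big(|X^k_{ij}-Z_{ij}|+|Y^k_{ij}-Z_{ij}|\big)=o(1)$.*

**Proof.** By (11) and (P4), $(k+1)e_k^2\lesssim E_0\lesssim1$. Put $w=\alpha^*-\alpha_k$ and $w'=\beta_{k+1}-\beta^*$, so that $Z_{ij}-X^k_{ij}$ has the sign of $w_i-w'_j$. Let $F(z)=u\{w<z\}+\frac12u\{w=z\}$. As $X^k$ and $\mathbf Z$ have the same column sums,

$$\sum_{i,j}W_{ij}|Z_{ij}-X^k_{ij}|\,|F(w_i)-F(w'_j)|=\sum_id^k_iF(w_i)\le e_k.$$

If $w_i>z$, then $F(w_i)-F(z)\ge\frac12u\{z<w\le w_i\}$, and similarly if $w_i<z$. So for each $z$ and $\gamma>0$, the rows with $w_i\ne z$ and $|F(w_i)-F(z)|\le\gamma$ have mass at most $4\gamma$. Therefore

$$\sum W_{ij}|Z_{ij}-X^k_{ij}|\le e_k/\gamma+4\kappa B\gamma.$$

Optimizing $\gamma$ gives the bound $C\sqrt{e_k}$. Finally, $\sum W_{ij}|Y^k_{ij}-X^k_{ij}|=e_k$. $\square$

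**Lemma A.3** (A fixed seminorm for the iteration)**.** *For every $\delta>0$ there is $k_0\ge1$, depending only on $\delta,f,\kappa,s,t$, with the following property. Each instance admits weights $U_i\ge0$ with $\sum_iU_i\le C$ such that, writing $\|z\|_U^2=\sum_iU_iz_i^2$, for all $k\ge k_0$,*

$$\text{(a)}\ \ \sum_i|U_i\xi_i^k-d_i^k|\le\delta\sqrt{D_k},\qquad \text{(b)}\ \ \|\xi^k\|_U^2\le CD_k,\qquad \text{(c)}\ \ \|\alpha_k\|_\infty\le C(1+\|\alpha_k\|_U).$$

*The constant $C$ does not depend on $\delta$.*

**Proof.** Let $V_i=\sum_jW_{ij}\,g(Z_{ij})$, and fix a small $\eta>0$. Call row $i$ *heavy* if

$$V_i\ge\eta u_i\qquad\text{and}\qquad u\{l:|\alpha^*(l)-\alpha^*(i)|\le1\}\ge\eta,$$

and *light* otherwise. Put $U_i=V_i$ on heavy rows and $U_i=0$ on light rows. The $o(1)$ terms in this proof may depend on $\eta$.

*Step 1: light rows.* Among rows violating the second condition, those with $\alpha^*(i)$ in a given unit interval have mass less than $\eta$. With $N=\lceil\eta^{-1/2}\rceil$, splitting according to whether $|\theta^*_{ij}|\le N$ gives

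$$\sum_{i\text{ light}}V_i\le\eta+2\kappa N\eta\|h'\|_\infty+\kappa\sup_{|z|>N}h'(z)=:\gamma(\eta).$$

Note that $\gamma(\eta)\to0$ as $\eta\to0$.

Put $\varepsilon_i=\sum_jv_j(|X^k_{ij}-Z_{ij}|+|Y^k_{ij}-Z_{ij}|)$, and let $\omega$ be a concave modulus of continuity of $g$. For $z$ between $0$ and $\xi_i^k$, the number $h(\theta^k_{ij}+z)$ lies between $X^k_{ij}$ and $Y^k_{ij}$. Hence

$$|R_i'(z)-V_i|\le\kappa u_i\,\omega(\varepsilon_i). \tag{12}$$

By Lemma A.2 and Jensen's inequality, $\sum_{i\text{ light}}\widehat V_i\le\gamma(\eta)+o(1)$.

*Step 2: heavy rows.* We claim that $\varepsilon_i=o(1)$ uniformly over heavy rows $i$. By Lemma A.2 and Markov's inequality, there is a row $l$ with $|\alpha^*(l)-\alpha^*(i)|\le1$ such that row $l$ of each of $Y^{k-1},X^k,Y^k$ is within $o(1)$ of row $l$ of $\mathbf Z$ in $L^1(v)$.

The map $\sigma_z(x)=h(\phi(x)+z)$ extends to a uniformly continuous function of $(z,x)\in[-2,2]\times[0,B]$. In each of these four matrices, row $i$ is obtained by applying $\sigma_z$ to row $l$, where $z$ is the difference of the two row potentials. Consider the increasing function

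$$z\longmapsto\sum_j\Gamma_{ij}v_j\,\sigma_z(Z_{lj})-\mathbf r(i)/u_i.$$

It vanishes at $z^*=\alpha^*(i)-\alpha^*(l)$, where its derivative is $V_i/u_i\ge\eta$. By uniform continuity of $h'$, the derivative is at least $\eta/2$ on a neighborhood of $z^*$ whose size does not depend on the instance.

Replacing $\mathbf Z$ by $Y^{k-1}$ or $Y^k$ changes this function by $o(1)$, uniformly on $[-2,2]$. Both matrices satisfy the row constraints, so the new zeros are $\alpha_k(i)-\alpha_k(l)$ and $\alpha_{k+1}(i)-\alpha_{k+1}(l)$. Both therefore equal $z^*+o(1)$. The claim follows from uniform continuity of $\sigma$.

By (12), every heavy row satisfies $d_i^k=(1+o(1))V_i\xi^k_i$ and $\widehat V_i=(1+o(1))V_i$. Now (11) gives (b). With Cauchy–Schwarz, it also gives

$$\sum_i|U_i\xi_i^k-d_i^k|\le o(1)\,e_k+\sqrt{2D_k\,(\gamma(\eta)+o(1))}.$$

This proves (a) when $\eta$ is small and $k_0$ is large.

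*Step 3: the extreme rows.* Let

$$I=\{i:h(\alpha_{k-1}(i)+\min\beta_k)\ge s/2\},\qquad J=\{j:h(\max\alpha_k+\beta_k(j))\le(t+B)/2\}.$$

The column of $X^{k-1}$ with the smallest potential has weighted average at least $s$ and entries at most $B$, so $u(I)\gtrsim1$. The top row of $Y^{k-1}$ has weighted average at most $t$ and positive entries, so $v(J)\gtrsim1$.

By (P3), $\alpha_k(i)+\min\beta_k\ge-C$ for $i\in I$. This has two consequences. First, since $\max\alpha_k+\min\beta_k\le\phi(t)$, we have $\alpha_k(i)\ge\max\alpha_k-C$ on $I$. Second, $|\alpha_k(i)+\beta_k(j)|\le C$ on $I\times J$, so

$$\sum_{i\in I}\sum_jW_{ij}\,g(Y^{k-1}_{ij})\ge c_0$$

for some $c_0>0$ independent of $\eta$. By Lemma A.2 and Step 1, $\sum_{i\in I}U_i\ge c_0-\gamma(\eta)-o(1)\ge c_0/2$ for small $\eta$ and large $k$. Hence $\max\alpha_k\le C(1+\|\alpha_k\|_U)$. The reflection $x\mapsto B-x$ changes the signs of the potentials, and the same argument bounds $-\min\alpha_k$. $\square$

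**Proof of Theorem 2.4(i).** Fix $\delta>0$, to be chosen below, and apply Lemma A.3. Constants written $C_\delta$ may also depend on $\delta$. Put

$$A_K=\max_{1\le k\le K}E_k/\Phi(L_k).$$

For $K\le2k_0$ we have $A_K\le C_\delta$. Let $K>2k_0$ and $L=L_K$. Cauchy–Schwarz on dyadic blocks, and the monotonicity of $L_k/k^{1/3}$, give

$$\sum_{k=1}^{K-1}\sqrt{D_k}\le\sum_{2^j<K}\sqrt{2^jE_{2^j}}\le\sqrt{A_K}\sum_{2^j<K}L_{2^j}\lesssim\sqrt{A_K}\,L. \tag{13}$$

Take $y$ from Lemma A.1 for this $L$. Put $Q_k=\|\alpha_k-y\|_U$ and $Q=\max_{k_0\le k\le K}Q_k$. By (c), $\|\alpha_k-y\|_\infty\lesssim Q+L$ in this range of $k$. Expanding the square and using (a), (b) and (6),

$$\begin{aligned}Q_{k+1}^2-Q_k^2&\le2\langle d^k,\alpha_k-y\rangle+C\delta(Q+L)\sqrt{D_k}+CD_k\\&\le4\kappa\Phi(L)-2E_k+C\delta(Q+L)\sqrt{D_k}+CD_k.\end{aligned}$$

We have $Q_{k_0}\le C_\delta L$ by (P3), and $K\Phi(L)=L^2$. Sum the last inequality from $k_0$, once up to the time at which $Q$ is attained and once up to $K$. By (13) and the monotonicity of $E_k$,

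$$Q^2+KE_K\le C_\delta L^2+C\delta(Q+L)\sqrt{A_K}\,L.$$

Young's inequality then gives

$$Q^2+KE_K\le(C_\delta+C\delta^2A_K)L^2. \tag{14}$$

Thus $E_K/\Phi(L_K)\le C_\delta+C\delta^2A_K$ for every $K$. Since $A_K$ is finite and nondecreasing, $A_K\le C_\delta+C\delta^2A_K$. Choose $\delta$ with $C\delta^2\le1/2$. Then $A_K\lesssim1$, which proves the upper bound. $\square$

Combining (14) with (c), and using (P3) for $k\le2k_0$, we also obtain

$$\|\alpha_k\|_\infty\lesssim L_k\qquad\text{for all }k\ge1. \tag{15}$$

### A.2. Lower bound for bounded domain

**Proof of Theorem 2.4(ii).** Choose $b$ so that (7) is strict, and label the two rows and columns of (8) by $+$ and $-$. There are $\Gamma_+,\Gamma_-\in[1,\kappa]$ such that

$$s<\frac{\Gamma_+bB}{\Gamma_+b+\Gamma_-(1-b)}<t.$$

Indeed, by (7), the fraction is below $t$ at $(1,\kappa)$ and above $s$ at $(\kappa,1)$.

Multiply the masses of $+$ and $-$ by $1-\gamma$. Add rows and columns $1,\dots,3N$, each of mass $\gamma/(3N)$. For new indices $i,j$, set $\Gamma_{i\pm}=\Gamma_{\pm j}=\Gamma_\pm$ and $\Gamma_{ij}=1$. Take the potentials

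$$\begin{aligned}\alpha^*(+)&=\phi(x)+(6N+2)M,&\alpha^*(-)&=\phi(x),&\alpha^*(i)&=2iM,\\ \beta^*(+)&=0,&\beta^*(-)&=-(6N+2)M,&\beta^*(j)&=-(2j-1)M.\end{aligned}$$

As $M\to\infty$, the old block of $\mathbf Z$ tends to $\left(\begin{smallmatrix}B&x\\x&0\end{smallmatrix}\right)$. The entries $Z_{i+},Z_{+j}$ tend to $B$, the entries $Z_{i-},Z_{-j}$ tend to $0$, and the new block tends to the staircase $B\,\mathbf 1\{i\ge j\}$. At $\gamma=0$, all limiting row and column averages lie strictly inside $(s,t)$. We may therefore fix $\gamma>0$, independent of $N$, so that the instance is in $\mathcal M$ for all large $M$.

Fix $k$ and $N$. By (15), $\operatorname{span}\alpha_k\le S:=CL_k$. By (15) and (P2), we can let $M\to\infty$ along a subsequence on which $(\alpha_k,\beta_{k+1})$ converges to some $(\alpha,\beta)$. Keeping only some of the nonnegative terms of (5),

$$\sup_{\mathcal M}E_k\gtrsim\frac1{N^2}\sum_{\ell=1}^N\sum_{j=N+1}^{2N}\Big[T_+\big(\alpha(j+\ell)+\beta(j)\big)+T_-\big(-\alpha(j-\ell)-\beta(j)\big)\Big].$$

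For fixed $\ell$, Jensen's inequality bounds the average over $j$ from below by $T_+(z_1)+T_-(z_2)$, where

$$z_1+z_2=\frac1N\sum_{j=N+1}^{2N}\big(\alpha(j+\ell)-\alpha(j-\ell)\big)\le\frac{2\ell S}N.$$

If $z_1,z_2\ge0$, then $T_+(z_1)+T_-(z_2)\ge T(2\ell S/N)$. Otherwise this sum is at least $\min(T_+(0),T_-(0))\gtrsim T(2\ell S/N)$. Letting $N\to\infty$ gives $\sup_{\mathcal M}E_k\gtrsim\Phi(2S)$. As $L\Phi(L)$ is increasing, $\Phi(2S)\gtrsim\Phi(L_k)=L_k^2/k$. $\square$

**Proof of Theorem 2.4(iii).** Since $\int_0^\infty T=\frac12\int_0^B(f')^2$, we have $\Phi(L)\asymp1/L$ for $L\ge L_1$, and $L_k\asymp k^{1/3}$. This gives the rate for $\Delta_k$. Following the doubling argument of Ghosal and Nutz (2025), (11) and (P4) give $ke_k^2\lesssim E_{\lfloor k/2\rfloor}$. So $e_k\lesssim k^{-2/3}$.

Conversely, (6), Lemma A.1 and (15) give $E_k\le C/L+Ce_k(L+k^{1/3})$ for every $L>0$. Take an instance with $E_k\gtrsim k^{-1/3}$, and let $L$ be a large constant multiple of $k^{1/3}$. Then $e_k\gtrsim k^{-2/3}$. $\square$

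### A.3. Upper bound for asymptotically linear divergences

Assume the hypothesis of Theorem 2.5. On $[-4\Lambda,0)$ we have

$$h(z)\asymp|z|^{-p},\qquad h'(z)\asymp|z|^{-p-1}\gtrsim1. \tag{16}$$

By (6) and (P5), $E_0\lesssim1$. By (5), if $\theta=\alpha\oplus\beta$ has entries in $[-2\Lambda,0)$, then

$$G^*-G(\alpha,\beta)\gtrsim\sum_{i,j}u_iv_j(\theta_{ij}-\theta^*_{ij})^2\ge\operatorname{Var}_u(\alpha-\alpha^*). \tag{17}$$

**Lemma A.4.** *We have $D_k\gtrsim E_k^2$.*

**Proof.** Write $(\alpha,\beta)=(\alpha_k,\beta_{k+1})$ and $\theta=\theta^k$. Shift both pairs of potentials, without changing their direct sums, so that $\max\alpha=\max\beta$ and $\max\alpha^*=\max\beta^*$. All their coordinates then lie in $[-2\Lambda,0)$. Put $w=\alpha^*-\alpha$ and $w'=\beta^*-\beta$. Then $|w_i|,|w'_j|\le2\Lambda$, and $w_i,w'_j\le|\theta_{ij}|$ for all $i,j$.

Let $0<\lambda\le1/2$. By concavity, moving to $(\alpha+\lambda w,\beta+\lambda w')$ increases $G$ by at least $\lambda E_k$. Moving to $(\alpha,\beta+\lambda w')$ does not increase $G$. Computing the mixed second difference of $G$ therefore gives

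$$D_k\ge G(\alpha+\lambda w,\beta)-G(\alpha,\beta)\ge\lambda E_k+\sum_{i,j}W_{ij}\int_0^{\lambda w_i}\!\!\int_0^{\lambda w'_j}h'(\theta_{ij}+z+z')\,dz'\,dz.$$

The argument of $h'$ stays in $[-4\Lambda,\theta_{ij}/2]$. A term is negative only if $w_iw'_j<0$, and then $|w_iw'_j|\le2\Lambda|\theta_{ij}|$. By (16), each term is at least $-C\lambda^2W_{ij}X^k_{ij}$. Since $\sum W_{ij}X^k_{ij}\le\kappa t$, we get $D_k\ge\lambda E_k-C\lambda^2$. Take $\lambda=cE_k$. $\square$

**Lemma A.5.** *For $0<\tau\le\Lambda$ there are a set $I$ of rows and a set $J$ of columns with $u(I)+v(J)\lesssim\tau^p$ and*

$$E_{k+1}\lesssim D_k/\tau+u(I)+v(J).$$

**Proof.** Call an entry of $X^k$ or $Y^k$ *large* if it exceeds $h(-\tau)$. Let $I$ and $J$ be the sets of rows and columns containing a large entry of $X^k$. We first show that

$$E_k\lesssim(E_k-\Delta_{k+1})/\tau+u(I)+v(J). \tag{18}$$

Let $\widetilde R_i(z)$ be the sum of $W_{ij}h(\theta^k_{ij}+z)$ over the entries of row $i$ that are not large. Set $\tilde d_i=\mathbf r(i)-\widetilde R_i(0)$, except that $\tilde d_i=0$ if $i\in I$ and this number is positive. The large entries have total weighted sum at most $\kappa t\,v(J)$, and $\sum_{i\in I}\mathbf r(i)\le\kappa t\,u(I)$. Hence

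$$\|d^k-\tilde d\|_1\lesssim u(I)+v(J).$$

Put $M_i=\mathbf r(i)+|\tilde d_i|\ge\widetilde R_i(0)$. By (16), $\widetilde R_i'(z)\lesssim M_i/\tau$ for $|z|\le\tau/2$. Move $\alpha_k(i)$ by $z_i=c\tau\tilde d_i/M_i$, with $c$ small. Rows in $I$ never move upward, so omitting their large entries only underestimates the gain. Row $i$ thus gains at least

$$\int_0^{z_i}(\mathbf r(i)-\widetilde R_i)\gtrsim\tau\tilde d_i^2/M_i.$$

The actual row update gains at least as much. Therefore

$$H:=\sum_i\tilde d_i^2/M_i\lesssim(E_k-\Delta_{k+1})/\tau.$$

Let $w$ be $\alpha^*-\alpha_k$ minus its $u$-mean. Then $\|w\|_\infty\le2\Lambda$, and $\sum\mathbf r(i)w_i^2\lesssim E_k$ by (17). If $|\tilde d_i|\ge\mathbf r(i)$, then $|\tilde d_iw_i|\lesssim\tilde d_i^2/M_i$. On the other rows $M_i\le2\mathbf r(i)$, and we use Cauchy–Schwarz. By (6),

$$E_k\le\langle d^k,w\rangle\lesssim u(I)+v(J)+H+\sqrt{HE_k}.$$

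This proves (18).

Suppose now that $Y^k$ has a large entry. Every $j\in J$ satisfies $\beta_{k+1}(j)>\max\beta_{k+1}-\tau$, because $\theta^k<0$. So the top row of $Y^k$ exceeds $h(-2\tau)$ throughout $J$, and its constraint gives $v(J)\le\kappa t/h(-2\tau)\lesssim\tau^p$. Likewise, the column of $X^k$ with the largest potential exceeds $h(-\tau)$ throughout $I$, so $u(I)\lesssim\tau^p$. The lemma follows from (18).

If $Y^k$ has no large entry, apply the proof of (18) to $Y^k$, with rows and columns exchanged. It gives $\Delta_{k+1}\lesssim(\Delta_{k+1}-E_{k+1})/\tau$, so the lemma holds with both sets empty. $\square$

**Proof of Theorem 2.5(i).** We may assume $E_{k+1}>0$. Use Lemma A.4 if $p\le1$, and Lemma A.5 with $\tau=cE_{k+1}^{1/p}$ if $p>1$. In both cases,

$$E_k-E_{k+1}\gtrsim E_{k+1}^{1+1/q}.$$

Hence $E_{k+1}^{-1/q}-E_k^{-1/q}\gtrsim1$. This follows from the mean value theorem if $E_{k+1}\ge E_k/2$, and from $E_k\lesssim1$ otherwise. Summing over $k$ completes the proof. $\square$

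### A.4. Lower bounds for asymptotically linear divergences

Let $f$ be asymptotically linear and $s<s_*$. We construct two instances whose solutions differ but whose early iterates almost coincide.

Choose $x,y,\mu_1,\mu_2$ so that (9) is strict, and keep $b_1,b_2$ and the matrix (10). Put

$$P(a)=\kappa\mu_1h(a+b_1)+\mu_2h(a+b_2).$$

By (9), we can fix $\rho$ and $a_0\in(0,|b_2|)$ with

$$s(\kappa\mu_1+\mu_2)<P(0)<P(a_0)<\rho<t(\kappa\mu_1+\mu_2).$$

For $a\in\{0,a_0\}$ and small $\varepsilon>0$, let $\eta=|\phi(1/\varepsilon)|$ and define

$$\begin{aligned}u&=\big(\varepsilon(\rho-P(-a)),\,\mu_1,\,\mu_2\big),&\alpha^*&=(a-\eta,\,b_1,\,b_2),\\ v&=\big(\varepsilon(\rho-P(a)),\,\mu_1,\,\mu_2\big),&\beta^*&=(-a,\,b_1,\,b_2).\end{aligned}$$

Normalizing $u$ and $v$ leaves the iterates unchanged and multiplies the gaps by $1+O(\varepsilon)$, so we omit it.

We have $Z_{00}=1/\varepsilon$. As $\varepsilon\to0$, both $\mathbf r(0)/u_0$ and $\mathbf c(0)/v_0$ tend to $\rho$. The other ratios $\mathbf r(i)/u_i$ and $\mathbf c(j)/v_j$ also have limits independent of $a$. By (9) and the choice of $\rho$, all limiting normalized margins lie in $(s,t)$. So both instances are in $\mathcal M$ for small $\varepsilon$.

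Put $z_k=\alpha_k(0)-\alpha_k(1)+b_1$. The value of this quantity at the solution is $a-\eta$.

**Proof of Theorem 2.3(iii), asymptotically linear case.** We claim that, for fixed $k$, the iterates converge as $\varepsilon\to0$ to limits independent of $a$. Suppose $\alpha_k\to\bar\alpha$. The number $\beta_{k+1}(j)$ is the root $z<-\max\alpha_k$ of

$$u_0\Gamma_{0j}\,h(\alpha_k(0)+z)+\sum_{i=1,2}\Gamma_{ij}\mu_i\,h(\alpha_k(i)+z)=\mathbf c(j)/v_j.$$

Let $\bar z$ be the root of the limiting equation with the first term omitted. That term is positive, and it tends to zero for each fixed $z<-\bar\alpha(0)$. By monotonicity,

$$\beta_{k+1}(j)\to\min(\bar z,-\bar\alpha(0)).$$

The row update is symmetric, so the claim follows by induction. In particular, $z_k$ has the same limit in both instances, and this limit is at distance at least $a_0/2$ from one of $0$ and $a_0$. Hence $\sup_{\mathcal M}\|\alpha_k\oplus\beta_k-\theta^*\|_\infty\ge a_0/4$ for every $k$. $\square$

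**Proof of Theorem 2.5(ii).** Fix a small $\delta>0$. For large $K$, take $\varepsilon=(\delta/K)^q$, so that $K\varepsilon\le\delta$ and $K\varepsilon^{1/p}\le\delta$. We show that one of the two instances has $E_K\ge\delta\varepsilon$.

*Step 1: row $1$ moves little.* Apply Lemma A.5 with a constant $\tau$ so small that $I,J\subset\{0\}$. It gives $E_{k+1}\lesssim D_k+\varepsilon$, and hence

$$E_k\lesssim\varepsilon+e^{-ck}. \tag{19}$$

Split the following sum at the first $k$ with $e^{-ck}\le\varepsilon$. Use $D_k\le E_k$ before that time and Cauchy–Schwarz after it. For any $k_1$,

$$\sum_{k=k_1}^{K-1}\sqrt{D_k}\lesssim e^{-ck_1/2}+\sqrt{K\varepsilon}\le e^{-ck_1/2}+\sqrt\delta. \tag{20}$$

Also $|\xi^k_1|\lesssim\sqrt{D_k}$, since $h'\gtrsim1$ makes the update of row $1$ gain at least $c\mu_1(\xi_1^k)^2$.

*Step 2: row $0$ moves slowly near the solution.* Fix a sufficiently small constant $\gamma\in(0,a_0/3)$. We claim that, for small $\varepsilon$,

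$$|z_{k+1}-a|\le\gamma\ \text{ and }\ E_k\le\gamma^2\quad\Longrightarrow\quad|\xi^k_0|\lesssim\varepsilon^{1/p}. \tag{21}$$

By (17), for $i,j\in\{1,2\}$, both $\alpha_k(i)+\beta_{k+1}(j)$ and $\alpha_{k+1}(i)+\beta_{k+1}(j)$ equal $b_i+b_j+O(\gamma)$. The assumption on $z_{k+1}$ then gives

$$\alpha_{k+1}(0)+\beta_{k+1}(j)=a+b_j+O(\gamma),\qquad j=1,2.$$

For small $\varepsilon$, the constraint on row $0$ of $Y^k$ reads $v_0Y^k_{00}=\rho-P(a)+O(\gamma)$. Thus $Y^k_{00}\ge1/(2\varepsilon)$, and (16) gives

$$|\alpha_{k+1}(0)+\beta_{k+1}(0)|\lesssim\varepsilon^{1/p}.$$

Combining these relations, $\alpha_k(i)+\beta_{k+1}(0)=b_i-a+O(\gamma)$ for $i=1,2$. The constraint on column $0$ of $X^k$ now reads $u_0X^k_{00}=\rho-P(-a)+O(\gamma)$. Hence also

$$|\alpha_k(0)+\beta_{k+1}(0)|\lesssim\varepsilon^{1/p}.$$

Subtracting the last two displays proves (21).

*Step 3: backward induction.* Suppose that $E_K<\delta\varepsilon$ in both instances. Since $u_0\asymp\varepsilon$, (17) gives $|z_K-a|\le\eta+C\sqrt\delta$. Choose a large constant $k_1$, then $\delta$ small, and then $K$ large. By (19), $E_k\le\gamma^2$ for $k\ge k_1$.

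Using (20) and (21), backward induction from $K$ shows that, for $k_1\le k\le K$,

$$|z_k-a|\le\eta+C\big(\sqrt\delta+K\varepsilon^{1/p}+e^{-ck_1/2}\big)\le\gamma.$$

Thus the two values of $z_{k_1}$ differ by at least $a_0-2\gamma>a_0/3$. For large $K$, this contradicts their having the same limit as $\varepsilon\to0$. Hence

$$\sup_{\mathcal M}\Delta_K\ge\sup_{\mathcal M}E_K\gtrsim K^{-q}$$

for all large $K$. Since $\Delta_k$ is nonincreasing, the bound extends to all $K\ge1$. $\square$

### A.5. The critical values in the table

By (4), $s_*=t\star t$ if and only if

$$(y-t)(t\star t-x\star x)\ge\kappa^2(t-x)(x\star y-t\star t)\qquad\text{for all }x<t<y. \tag{22}$$

Divide by $(t-x)(y-t)$, let $x\uparrow t$, and then let $y\downarrow t$. The two partial derivatives of $\star$ at $(t,t)$ are equal and positive, so (22) forces $\kappa^2\le2$. We check the converse for the three entries of the table.

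For contingency tables and the Jensen–Shannon divergence, $\phi(x)$ is a multiple of $\log\frac x{1+x}$, and $x\star y=xy/(1+x+y)$. Then

$$\frac{t\star t-x\star x}{t-x}=\frac{t+x+2tx}{(1+2t)(1+2x)}\ge\frac{2x(1+x)}{(1+x+t)^2}\ge\frac{2(x\star y-x\star t)}{y-t},$$

where the last step uses concavity in $y$. Since $x\star t\le t\star t$, (22) holds for $\kappa^2\le2$.

For reverse KL, $x\star y=(x^{-1}+y^{-1})^{-1}$. For squared Hellinger, $x\star y=(x^{-1/2}+y^{-1/2})^{-2}$. Both are concave in $y$, and $x\star x=\lambda x$ with $\lambda=1/2$ and $\lambda=1/4$, respectively. Hence $t\star t-x\star x=\lambda(t-x)$ and

$$x\star y-t\star t\le t\star y-t\star t\le\lambda(y-t)/2.$$

This again gives (22) for $\kappa^2\le2$. $\square$
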